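\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\ran}{ran}
\newcommand{\cE}{\mathcal E}
\newcommand{\TM}{T_{\rm MEI}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\done}{\hfill$\blacksquare$}

\begin{document}
\title{A Short Convergence Proof for Byzantine-Resilient Self-Triggered Optimization with Vanishing Detection Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yan, Yan, Lv, Dong and Xia proposed an adaptive self-triggered protocol for distributed optimization under Byzantine attacks. Their main theorem states that its observer converges once the attackers have been isolated. This paper gives a short, self-contained proof in their setting: the graph is undirected, the costs are strongly convex with Lipschitz gradients, the minimal triggering intervals keep the activation function positive and do not shrink to zero at bounded gain, and the detection thresholds tend to zero. The limit is optimal if the graph is sufficiently robust and no link between normal agents is cut. The proof uses a Lyapunov function with two terms and one geometric inequality that bounds the sampling errors uniformly in the adaptive gains. For thresholds that do not vanish it gives an asymptotic error bound, and exact convergence if one design parameter is large.
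\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{n} distributed optimization, the members of a multiagent system minimize the sum of their private costs by exchanging messages with their neighbors. Byzantine agents can defeat this aim by sending false messages. One defense is to discard extreme values \cite{leblanc,su}. Another is to detect the attackers and cut the links to them \cite{zegers}.

The protocol of Yan \emph{et al.} \cite{yan} is of the second kind. Each edge carries an adaptive gain, and each transmission is followed by a minimal event-triggered interval (MEI) during which the sender is silent. The main result \cite[Theorem~1]{yan} is that the observer variables of the normal agents converge once all Byzantine agents have been isolated.

\subsection{Related Works and Motivations}
The difficulty is that no triggering condition limits the sampling errors during an MEI. As in the analysis of time-regularized triggers \cite{dolk}, the proof in \cite{yan} places these errors in the Lyapunov function, weighted by timers. That function has six kinds of terms. Its set-valued derivative is estimated by a long chain of inequalities with matched constants, a separate lemma and two cases. We know of no other proof.

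Merely shortening that calculation would not suffice. Lemma~7 of \cite{yan} bounds the squared output error by a multiple of its Laplacian quadratic form, which fails on nonzero consensus vectors. The proof also applies the triggering bound on the gain error during the MEI, where it is not enforced.

Several ingredients below are known. Quadratic functions of our form appear in \cite{kia} and \cite{yan}. Sampling errors are treated by small-gain arguments in \cite{mirkin,hertneck}. The alternative that an adaptive gain either grows large or has a square-integrable driving signal is standard in high-gain control \cite{ilchmann}, and comparison with a slowly moving equilibrium is classical \cite[Sec.~9.6]{khalil}. Lemma~\ref{lem:osc} is a continuous-time relative of the displacement bounds for products of projections in \cite{kkm,gt}, which suggested it. No result of these works is assumed.

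\subsection{Contributions and Organization}
We prove the main theorem of \cite{yan} for the same protocol and all positive $\alpha,\beta,\rho$. The simplifications are as follows.
\begin{itemize}
\item The Lyapunov function is a sum of two squared norms. It contains no gains, timers or sampling errors, and only ordinary derivatives are taken.
\item The sampling errors are never differentiated. Lemma~\ref{lem:osc} bounds them by the dissipation, however different the gains on adjacent edges are.
\item No constants have to be matched. The activation function enters only through inequality \eqref{eq:dwell}.
\end{itemize}
We make explicit three conditions that \cite{yan} adopts outside the statement of its theorem. The MEIs obey (M1) and (M2) of Section~\ref{sec:act}. The detection thresholds tend to zero. For optimality of the limit, no link between normal agents is cut. If the thresholds do not vanish, we obtain exact convergence only in the cases described in Remark~\ref{rem:floor}.

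Section II contains the preliminaries, and Sections III and IV recall the protocol and the detector. Section V gives the proof. Examples, a conclusion and the appendix follow.

\textbf{Notations:} $\|\cdot\|$ is the Euclidean or induced norm. For an interval $I$ of length $|I|$, put $\osc_I\xi=\sup_{t,t'\in I}\|\xi(t)-\xi(t')\|$. We write $a\lesssim b$ for $a\le Mb$, and $O(b)$ for a quantity of norm at most $Mb$. Unless stated otherwise, $M$ depends only on the \emph{network data} $f_i,C_i,a_{ij},\alpha,\beta,\rho$. Differential relations hold almost everywhere.

\section{Preliminaries}
\subsection{Graph Theory and a Supporting Lemma}
The agents are the nodes of a finite graph $\mathcal G$ with weights $a_{ij}=a_{ji}\ge0$. Following \cite{yan}, call $\mathcal G$ \emph{$(r+1)$-connected} if, of any two disjoint nonempty sets of nodes, at least one contains a node with at least $r+1$ neighbors outside that set. This is the $(r+1)$-robustness of \cite{leblanc}.

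\begin{lemma}\label{lem:osc}
Let $D_e$ be finitely many linear maps between Euclidean spaces, with a common domain. There is a constant $M$, depending only on these maps, with the following property. If $\xi$ is absolutely continuous on a compact interval $I$ and $\dot\xi=\sum_eD_e^TJ_e+\psi$ with $J_e,\psi$ integrable, then
\[
\osc_I\xi\le M\Big[\Big(\int_I\sum_e\|D_e\xi\|\,\|J_e\|\Big)^{1/2}+\int_I\|\psi\|\Big].
\]
\end{lemma}

\emph{Proof:} See Section~\ref{app:osc}. \done

\subsection{Attack Model}
Normal agents follow the protocol, while Byzantine agents send arbitrary messages. The attack is \emph{$r$-local} if every normal agent has at most $r$ Byzantine neighbors. It is \emph{$r$-total} if there are at most $r$ Byzantine agents, in which case it is also $r$-local.

\subsection{Problem Formulation}
Agent $i$ has a cost $f_i:\mathbb R^q\to\mathbb R$ and dynamics
\[
\dot x_i=A_ix_i+B_iu_i,\quad y_i=C_ix_i,\qquad
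A_i=\begin{bmatrix}A_{i,11}&A_{i,12}\\A_{i,21}&A_{i,22}\end{bmatrix},\quad
B_i=\begin{bmatrix}0\\\bar B_i\end{bmatrix},
\]
with $\bar B_i$ invertible. The normal agents seek the minimizer $y^*$ of the sum of their costs.

\begin{assumption}\label{as:1}
Each $(A_i,B_i,C_i)$ is controllable and observable, and the graph is undirected.
\end{assumption}
\begin{assumption}
Each $f_i$ is strongly convex and differentiable, with Lipschitz gradient.
\end{assumption}
\begin{assumption}\label{as:3}
For each normal agent, $y^*\in C_i\ker[A_{i,11}\ A_{i,12}]$.
\end{assumption}

In \cite{yan} the global Lipschitz inequality is printed for $f_i$, which is incompatible with strong convexity, and is used for $\nabla f_i$. We need no rank condition on $C_i$.

\section{Edge-Based Event-Triggered Adaptive Algorithm}
\subsection{The Protocol}
Agent $i$ sends $(\delta_i,w_i)$ along the path to its neighbor $j$ at times $0=t_0^{ji}<t_1^{ji}<\cdots$. Let $\hat\delta_{ji},\hat w_{ji}$ be the values last sent. Let $\hat c_{ij}=\hat c_{ji}$ be the value of the gain $c_{ij}=c_{ji}$ at the latest trigger on the edge. The observer \cite[(18)]{yan} is
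\begin{equation}\label{eq:prot}
\begin{aligned}
\dot\delta_i&=-\rho C_i^T\nabla f_i(C_i\delta_i)-\dot w_i-\beta C_i^T\sum_ja_{ij}(C_i\hat w_{ji}-C_j\hat w_{ij}),\\
\dot w_i&=\alpha C_i^T\sum_ja_{ij}\hat c_{ij}(C_i\hat\delta_{ji}-C_j\hat\delta_{ij}),\qquad
\dot c_{ij}=\eta_{ij}\|C_i\hat\delta_{ji}-C_j\hat\delta_{ij}\|^2,
\end{aligned}
\end{equation}
where $\alpha,\beta,\rho>0$, $\eta_{ij}=\eta_{ji}>0$ and $c_{ij}(0)\ge1$.

Each trigger opens a \emph{dwell interval} $[t_k^{ji},t_k^{ji}+\TM^{ji})$, whose length is the MEI. The next trigger is the infimum of the times after this interval at which one of the inequalities
\begin{equation}\label{eq:etc}
\hat c_{ij}\|C_i(\hat\delta_{ji}-\delta_i)\|^2\le\gamma_\delta(t),\qquad
\|C_i(\hat w_{ji}-w_i)\|^2\le\gamma_w(t),\qquad
c_{ij}-\hat c_{ij}\le\gamma_c
\end{equation}
fails. Here $\gamma_\delta,\gamma_w\in\mathcal L_1$ are nonnegative and $\gamma_c>0$. Thus \eqref{eq:etc} holds almost everywhere outside the dwell intervals of the path. Different paths need not be synchronized.

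\subsection{The Activation Function}\label{sec:act}
At a trigger, the activation function is reset to $m_{ji}(0)/\hat c_{ij}$, where $m_{ji}(0)>0$. During the dwell interval it obeys
\begin{equation}\label{eq:m}
\dot m_{ji}=-\sigma_1m_{ji}-\sigma_2,\qquad
\sigma_1=\lambda_M^2(C)\,b_M\,\hat c_{ij},\qquad
\sigma_2=\tfrac12\lambda_M^2(C)\,\alpha\phi\,\hat c_{ij},
\end{equation}
where $\hat c_{ij}$ is the gain currently used in \eqref{eq:prot}. In \cite{yan}, $\lambda_M(C)$ and $b_M$ have prescribed values and $\phi$ has a prescribed lower bound. Here all three may be any positive constants. The MEIs are positive and are chosen as in \cite[Remarks~2 and~6]{yan}, so that:
\begin{itemize}
\item[(M1)] $m_{ji}$ stays positive;
\item[(M2)] for each $R$ there is $T_{\min}(R)>0$ such that all MEIs are at least $T_{\min}(R)$ on any edge whose gain $\hat c_{ij}$ never exceeds $R$.
\end{itemize}
Such a choice always exists: end the dwell interval when $m_{ji}$ has lost half its value. Without (M2) the MEIs could be summable.

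If $\hat c_{ij}$ is constant on the dwell interval, then $m_{ji}$ needs time $\sigma_1^{-1}\ln(1+u)$ to vanish, where $u=\sigma_1m_{ji}(t_k^{ji+})/\sigma_2$. This exceeds the bound $T_0=\sigma_1^{-1}\ln(\frac12+\frac12\sqrt{1+4u})$ derived for that case in \cite[(11)]{yan}. So every MEI below $T_0$ then satisfies (M1).

Integrating $\dot m_{ji}\le-\sigma_2$ and using (M1) gives, for all $t$ in the dwell interval,
\begin{equation}\label{eq:dwell}
\int_{t_k^{ji}}^t\hat c_{ij}\le\frac{\kappa}{\hat c_{ij}(t_k^{ji})},\qquad
\kappa=\frac{2\max_{i,j}m_{ji}(0)}{\lambda_M^2(C)\,\alpha\phi}.
\end{equation}
Since $\hat c_{ij}\ge1$, no dwell interval is longer than $\kappa$.

\section{Attack Detection and Isolation}
\subsection{Connectivity after Isolation}
\begin{lemma}\label{lem:graph}
If $\mathcal G$ is $(r+1)$-connected and the attack is $r$-local, the normal agents induce a connected subgraph.
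\end{lemma}

\emph{Proof:} Otherwise take two of its components. One contains a node with $r+1$ neighbors outside that component. All these neighbors are Byzantine, a contradiction. \done

\subsection{Detection and Isolation Mechanism}
The detector \cite[Algorithm~1]{yan} cuts an edge permanently if a message arrives within a dwell interval, or if consecutive messages violate one of the tests
\begin{equation}\label{eq:test}
c_{ij}\|C_i\Delta\hat\delta_{ji}\|^2\le\digamma_{ji}^\delta(t),\qquad
\|C_i\Delta\hat w_{ji}\|^2\le\digamma_{ji}^w(t).
\end{equation}
Here $\Delta$ denotes the jump at the trigger time $t$. In keeping with Assumption~\ref{as:1}, a cut sets $a_{ij}=a_{ji}=0$. We use only the fact that the second test holds on the edges that are never cut. Put
\[
\Phi=\max_{i,j}\limsup_{t\to\infty}\digamma_{ji}^w(t).
\]
The proof of \cite[Theorem~1]{yan} takes the thresholds to decrease to zero, so $\Phi=0$ there.

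\section{Convergence Analysis}
\subsection{Convergence of the Optimal Observer}
Consider an execution on its maximal interval $[0,t^*)$, in which all Byzantine agents are isolated at some instant. Between triggers the vector field is globally Lipschitz, so $t^*<\infty$ only if triggers accumulate. Fix $t_0<t^*$ after the last cut. From now on only the normal agents and the set $\cE$ of remaining edges between them are considered.

The components of $\delta_i,w_i$ in $\ker C_i$ are constant and do not enter \eqref{eq:prot}, so we discard them. The stacked vectors $\delta,w$ then lie in $X=\prod_i\ran C_i^T$. On $X$ the function $f(\delta)=\rho\sum_if_i(C_i\delta_i)$ is $\mu$-strongly convex for some $\mu>0$, and has Lipschitz gradient. Orient each edge $e=(i,j)\in\cE$ and put
\[
D_e\delta=\sqrt{a_{ij}}(C_i\delta_i-C_j\delta_j),\quad
z_e=\sqrt{a_{ij}}(C_i\hat\delta_{ji}-C_j\hat\delta_{ij}),\quad
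v_e=\sqrt{a_{ij}}(C_i\hat w_{ji}-C_j\hat w_{ij}).
\]
For $t\ge t_0$, \eqref{eq:prot} becomes
\begin{equation}\label{eq:sys}
\begin{gathered}
\dot\delta+\dot w=-g,\qquad g=\nabla f(\delta)+\beta\sum_{e\in\cE}D_e^Tv_e,\\
\dot w=\alpha\sum_{e\in\cE}\hat c_eD_e^Tz_e,\qquad \dot c_e=\frac{\eta_e}{a_e}\|z_e\|^2.
\end{gathered}
\end{equation}
For $H\subset\cE$, let $L_H=\sum_{e\in H}D_e^TD_e$, and let $P_H$ be the orthogonal projection onto $\ran L_H$. Choose $\nu>0$ with $L_H\succeq\nu P_H$. There are finitely many edge sets, so $\nu$ and the implied constants below can be taken independent of $\cE$ and $H$.

\begin{lemma}\label{lem:eq}
For each $b\in X$, exactly one pair $(\bar\delta,\bar w)\in\ker L_H\times\ran L_H$ satisfies
\begin{equation}\label{eq:eq}
\nabla f(\bar\delta)+\beta L_H\bar w+b=0.
\end{equation}
The pair is a Lipschitz function of $b$, and $\bar\delta$ minimizes $f(\delta)+b^T\delta$ on $\ker L_H$.
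\end{lemma}

\emph{Proof:} The projection of \eqref{eq:eq} onto $\ker L_H$ is the optimality condition of this strongly convex problem, so it determines $\bar\delta$. For two inputs $b,b'$ it gives $\mu\|\bar\delta-\bar\delta'\|^2\le-(\bar\delta-\bar\delta')^T(b-b')$, so $\bar\delta$ is Lipschitz in $b$. The remaining component determines $\bar w$ as a Lipschitz function of $b$, since $L_H$ is invertible on its range. \done

\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:1}--\ref{as:3} hold, let $\mathcal G$ be $(r+1)$-connected, and let the attack be $r$-local or $r$-total. Run \eqref{eq:prot}--\eqref{eq:m} with any $\alpha,\beta,\rho>0$, with MEIs satisfying (M1) and (M2), and with the detector of Section IV. Suppose that at some instant all Byzantine agents have been isolated by their normal neighbors. Then triggers do not accumulate in finite time, and the observer on the remaining graph has an equilibrium $(\delta^*,w^*)$ with the following properties.
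\begin{itemize}
\item[(a)] If $\Phi=0$, then $\delta_i\to\delta_i^*$ and $w_i\to w_i^*$ for all normal agents. In general,
\[
\limsup_{t\to\infty}\big(\|\delta-\delta^*\|^2+\|w-w^*\|^2\big)\le M\Phi,
\]
where $M$ depends only on the network data, $\kappa$ and $T_{\min}$.
\item[(b)] There is $h>0$, depending only on the network data, such that convergence holds for arbitrary thresholds if $\kappa\le h$, that is, if $\phi$ is large enough.
\item[(c)] If no edge between normal agents is cut, then $C_i\delta_i^*=y^*$ for all normal agents.
\end{itemize}
\end{theorem}

\emph{Proof:} Let $h\in(0,1]$ be a small constant, fixed in Steps 1 and 3. The gains are nondecreasing. Call an edge \emph{fast} if $\hat c_e\ge\kappa/h$ at some time, and \emph{slow} otherwise. Fast edges eventually have short dwell intervals, and slow edges will act as a slowly varying input. Let $H$ be the set of fast edges, and write $L=L_H$, $P=P_H$.

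Let $\cE_b$ be the set of edges with bounded $\hat c_e$, which includes the slow edges. Then
\begin{equation}\label{eq:L2}
\hat c_ez_e\in\mathcal L_2[t_0,t^*)\qquad(e\in\cE_b).
\end{equation}
Indeed, if $t^*<\infty$, such an edge triggers finitely often by (M2). If $t^*=\infty$, then $c_e\le\hat c_e+\gamma_c$ at arbitrarily late times, namely at triggers or by \eqref{eq:etc}. So $c_e$ is bounded, and \eqref{eq:L2} follows from the equation for $\dot c_e$.

Choose $t_1\in[t_0,t^*)$ so late that $\hat c_e(t_1)\ge1/h$ for $e\notin\cE_b$, and
\begin{equation}\label{eq:short}
|I|\le\int_I\hat c_e\le h
\end{equation}
whenever $I$ is the part in $[t_1,t^*)$ of a dwell interval of a fast edge $e$. This is possible by \eqref{eq:dwell}: only finitely many such intervals begin before $\hat c_e$ reaches $\kappa/h$, and $\hat c_e$ is integrable on each of them.

\emph{Step 1: Lyapunov inequality.} Smooth the input from the slow edges by setting
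\[
p=\beta\sum_{e\notin H}D_e^Tv_e,\qquad \dot b=p-b,\quad b(t_0)=p(t_0),\qquad
d=\|p-b\|+\sum_{e\in\cE_b}\hat c_e\|z_e\|.
\]
Let $(\bar\delta,\bar w)$ be the pair of Lemma~\ref{lem:eq} for $b(t)$. It is locally absolutely continuous, with derivative $O(d)$. Put $\tilde\delta=\delta-\bar\delta$ and $s=P(\delta+w)-\bar w\in\ran L$. Define the dissipation $W$, the sampling error $E$ and the disturbance $\omega\ge0$ by
\begin{gather*}
W=\sum_{e\in H}\hat c_e\big(\|D_e\delta\|^2+\|z_e\|^2\big),\\
E=\sum_{e\in H}\big(\hat c_e\|z_e-D_e\delta\|^2+\|v_e-D_ew\|^2\big),\qquad \omega^2=E+d^2.
\end{gather*}
We have $D_e\tilde\delta=D_e\delta$ for $e\in H$, and $L(w-\bar w)=L(s-\tilde\delta)$. Hence \eqref{eq:sys} and \eqref{eq:eq} give
\begin{equation}\label{eq:g}
\begin{gathered}
g=\nabla f(\delta)-\nabla f(\bar\delta)+\beta L(s-\tilde\delta)+O(\omega),\\
\dot s=-Pg+O(d),\qquad
\dot{\tilde\delta}=-g-\alpha\sum_{e\in H}\hat c_eD_e^Tz_e+O(d).
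\end{gathered}
\end{equation}
Use $2z_e^TD_e\delta=\|D_e\delta\|^2+\|z_e\|^2-\|z_e-D_e\delta\|^2$ in the first line below and Young's inequality in the second. For some $M_1>0$ depending only on the network data,
\begin{align*}
\tfrac{d}{dt}\|\tilde\delta\|^2&\le-2\mu\|\tilde\delta\|^2-\alpha W+\alpha E+2\beta\|L\tilde\delta\|\,\|s-\tilde\delta\|+O(\omega\|\tilde\delta\|),\\
\tfrac{d}{dt}\|s\|^2&\le-\beta\nu\|s\|^2+M_1(\|\tilde\delta\|^2+\omega^2).
\end{align*}
A fast edge has $\|D_e\delta\|\le\sqrt{hW}$ if $e\notin\cE_b$, and $\|D_e\delta\|\le d+\sqrt E$ if $e\in\cE_b$. Thus $\|L\tilde\delta\|\lesssim\sqrt{hW}+\omega$. With
\[
V=\|\tilde\delta\|^2+\frac{\mu}{M_1}\|s\|^2,\qquad \lambda=\tfrac14\min\{\mu,\beta\nu,\alpha,1\},
\]
we obtain $\dot V\le-4\lambda(V+W)+O(\sqrt{hWV}+\omega\sqrt V+\omega^2)$. For small $h$, Young's inequality bounds this by $-2\lambda(V+W)+O(\omega^2)$. Therefore
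\begin{equation}\label{eq:lyap}
\dot V+\lambda V+\lambda U\lesssim E+d^2\quad\text{on }[t_1,t^*),\qquad U=V+W+\omega^2.
\end{equation}
Note also that $\|g\|^2\lesssim U$ by \eqref{eq:g}, and $\|z_e\|^2\le U$ for every $e\in\cE$.

\emph{Step 2: Sampling errors.} Apply Lemma~\ref{lem:osc} to $\delta$, with $J_e=-\alpha\hat c_ez_e$ for $e\in H$ and $\psi=-g+O(d)$. Here $\sum_{e\in H}\|D_e\delta\|\|J_e\|\le\alpha W/2$ and $\|\psi\|^2\lesssim U$. Since also $\osc_I(\delta+w)\le\int_I\|g\|$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:osc}
(\osc_I\delta)^2+(\osc_Iw)^2\lesssim(1+|I|)\int_IU
\end{equation}
for every compact interval $I\subset[t_1,t^*)$.

Up to a constant, $E$ is at most the sum, over both paths of all fast edges, of
\[
Q=\hat c_e\|C_i(\hat\delta_{ji}-\delta_i)\|^2+\|C_i(\hat w_{ji}-w_i)\|^2.
\]
Outside the dwell intervals of the path, $Q\le\gamma_\delta+\gamma_w$. On an interval $I$ as in \eqref{eq:short}, with left endpoint $t'$, \eqref{eq:osc} gives
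\begin{equation}\label{eq:Q}
Q(\tau)\lesssim\hat c_e(\tau)\Big(Q(t')+\int_{t'}^\tau U\Big),\qquad\tau\in I.
\end{equation}
Here $Q(t')=0$ unless $t'=t_1$. Let $\gamma$ be $\gamma_\delta+\gamma_w$ plus the finitely many functions $Q(t_1)\hat c_e\mathbf 1_I$ arising from that exception. By \eqref{eq:short}, $\gamma\in\mathcal L_1$.

Write $\av{u}_t=\int_{t_1}^te^{-\lambda(t-\tau)}u(\tau)\,d\tau$. On each $I$ the weight varies by a factor of at most $e^\lambda$, and $\int_I\hat c_e\le h$. Integrate \eqref{eq:Q} with this weight over $I\cap[t_1,t]$. Summing over the disjoint dwell intervals of each path, and then over the paths, yields
\begin{equation}\label{eq:gain}
\av{E}_t\lesssim h\av{U}_t+\av{\gamma}_t.
\end{equation}

\emph{Step 3: Absorption and exclusion of Zeno behavior.} Integrate \eqref{eq:lyap} with the same weight, drop $V(t)\ge0$, and insert \eqref{eq:gain}. No implied constant depends on $h$, and $\av{U}_t$ is finite for $t<t^*$. So for small $h$ the term $h\av{U}_t$ can be absorbed on the left, leaving
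\begin{equation}\label{eq:key}
\av{U}_t\lesssim e^{-\lambda(t-t_1)}V(t_1)+\av{\gamma+d^2}_t.
\end{equation}

Suppose $t^*<\infty$. The slow edges trigger finitely often by (M2), so $p-b$ is bounded. By \eqref{eq:L2} and \eqref{eq:key}, $U$ is integrable on $[t_1,t^*)$. Since $\|z_e\|^2\le U$, every gain is bounded. Then (M2) prevents triggers from accumulating, a contradiction. Hence $t^*=\infty$.

\emph{Step 4: Convergence.} Constants may now also depend on $\kappa$ and $T_{\min}$. Summing over the jump times of $p$,
\[
p(t)-b(t)=\sum_{t_0<\tau\le t}e^{-(t-\tau)}\Delta p(\tau).
\]
The jumps caused by one slow path are at least $T_{\min}(\kappa/h)$ apart and obey \eqref{eq:test}. Hence $\limsup\|p-b\|^2\lesssim\Phi$. Also $\av{u}_t\to0$ for every $u\in\mathcal L_1$. So \eqref{eq:L2} and \eqref{eq:key} give
\begin{equation}\label{eq:eps}
\limsup_{t\to\infty}\varepsilon(t)^2\lesssim\Phi,\qquad
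\varepsilon(t)=\Big(\int_{t-\kappa-1}^t(U+\gamma)\Big)^{1/2}.
\end{equation}

Let $(\delta^*,\bar w^*)$ be the pair of Lemma~\ref{lem:eq} for the full edge set $\cE$ and input $0$. By \eqref{eq:sys}, $w-P_\cE w$ is constant. Add this constant to $\bar w^*$ to define $w^*$. Then $(\delta^*,w^*)$ is an equilibrium.

For large $t$, write $\varepsilon=\varepsilon(t)$. Choose $\tau\in[t-1,t]$, not an endpoint of a dwell interval, with $U(\tau)+\gamma(\tau)\le\varepsilon^2$. At time $\tau$ each path, fast or slow, either satisfies \eqref{eq:etc} or was last sampled in $[\tau-\kappa,\tau]$. By \eqref{eq:osc}, $z_e-D_e\delta$ and $v_e-D_ew$ are therefore $O(\varepsilon)$ for all $e\in\cE$. So are $z_e$ and $g$. It follows that, at time $\tau$,
\[
P_\cE\delta=O(\varepsilon),\qquad \nabla f(\delta)+\beta L_\cE w=O(\varepsilon).
\]
Thus $(\delta-P_\cE\delta,P_\cE w)$ is the pair of Lemma~\ref{lem:eq} for $\cE$ and an input of size $O(\varepsilon)$. By that lemma, $(\delta,w)$ is within $O(\varepsilon)$ of $(\delta^*,w^*)$ at time $\tau$. By \eqref{eq:osc}, the same is true at time $t$. With \eqref{eq:eps}, this proves (a).

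If $\kappa\le h$, all edges are fast and $p=b=0$. Then $\varepsilon(t)\to0$ for any thresholds, which proves (b).

In case (c), the remaining graph is connected by Lemma~\ref{lem:graph}. So $\ker L_\cE$ consists of the vectors whose outputs $C_i\delta_i$ all agree. Since $\delta^*$ minimizes $f$ there, its common output minimizes $\sum_if_i$ on $\bigcap_i\ran C_i$. This subspace contains $y^*$ by Assumption~\ref{as:3}. \done

\begin{remark}\label{rem:floor}
The simulation in \cite{yan}, unlike its proof, uses thresholds with a positive floor. Besides case (b), exact convergence holds for arbitrary thresholds whenever all gains stay bounded. Indeed, then $\dot w\in\mathcal L_2$ by \eqref{eq:L2}. For large $t$ we have $\|v_e-D_ew\|^2\lesssim\gamma_w+\kappa\int_{t-\kappa}^t\|\dot w\|^2$, so $p-\beta L_{\cE\setminus H}w\in\mathcal L_2$. Thus $\zeta=\beta L_{\cE\setminus H}w-b$ satisfies $\dot\zeta+\zeta\in\mathcal L_2$. Hence $\zeta$ and $p-b$ lie in $\mathcal L_2$, and $\varepsilon(t)\to0$.

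The case left is that $\Phi>0$ and one gain diverges while another stays below $\kappa/h$. There we prove only the bound in (a). Boundedness of the gains, which is not part of the statement of \cite[Theorem~1]{yan}, is neither assumed nor claimed in Theorem~\ref{th:main}.
\end{remark}

\subsection{Convergence of the Outputs}
For completeness we pass from the observer to the plant. With $\bar K_i=[K_i\ {-I}]$ and $F_i=\bar\mu I+A_{i,12}^TA_{i,12}$, $\bar\mu>0$, the input in \cite[(7)]{yan} is
\begin{equation}\label{eq:u}
u_i=\bar B_i^{-1}\big[F_i\bar K_i(x_i-\delta_i)+\bar K_i(A_ix_i-\dot\delta_i)\big].
\end{equation}
Here $\delta_i$ and $\delta_i^*$ again include their constant components in $\ker C_i$.

\begin{theorem}\label{th:track}
Suppose that $\delta_i\to\delta_i^*$, that $A_{i,11}+A_{i,12}K_i$ is Hurwitz, and that $[A_{i,11}\ A_{i,12}]\delta_i^*=0$. Then \eqref{eq:u} gives $x_i\to\delta_i^*$ and $y_i\to C_i\delta_i^*$.
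\end{theorem}

\emph{Proof:} See Section~\ref{app:track}. \done

\begin{remark}
These hypotheses differ from those of the auxiliary result \cite[Theorem~2]{yan}, which takes $A_{i,12}K_i$ to be Hurwitz and omits the last condition. The second example below shows that this condition cannot be dropped.
\end{remark}

\section{Examples}
\emph{False alarms.} Take two normal scalar agents with $C_i=1$, joined by one edge, and let $r=0$. Let $f_{1,2}(y)=\frac12(y\mp R)^2$ and $\delta(0)=w(0)=0$. Let $\gamma_\delta$ and the thresholds be bounded, and give both paths the same first MEI. Until it ends, $\delta_{1,2}=\pm R(1-e^{-\rho t})$. For large $R$, both paths trigger as soon as it ends and fail the first test in \eqref{eq:test}. The edge is cut and $\delta_{1,2}\to\pm R$, whereas $y^*=0$. So the condition in Theorem~\ref{th:main}(c) cannot be dropped.

\emph{Tracking offset.} The robots of \cite{yan} have $A_{i,11}=0$, $A_{i,12}=I$, $C_i=[I\ 0]$ and $K_i=-I$. The second block $\delta_{i,2}$ of the observer is constant, and \eqref{eq:x1} below gives $y_i\to C_i\delta_i^*+\delta_{i,2}(0)$. The last condition of Theorem~\ref{th:track} reads $\delta_{i,2}(0)=0$, which holds in the simulation of \cite{yan}.

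\section{Conclusion}
Under (M1), (M2) and vanishing detection thresholds, convergence of the observer of \cite{yan} after isolation follows from two inequalities. Inequality \eqref{eq:lyap} bounds the dissipation by the sampling errors, and \eqref{eq:gain} bounds the sampling errors by a small multiple of the dissipation. Whether convergence is always exact for thresholds with a positive floor is not decided here.

\section{Appendix}
\subsection{Proof of Lemma~\ref{lem:osc}}\label{app:osc}
Rescaling $D_e$ and $J_e$ by reciprocal factors, we may assume $\|D_e\|\le1$. Put $A=\int_I\sum_e\|D_e\xi\|\|J_e\|$ and $B=\int_I\|\psi\|$. Let $\xi_0$ be the initial point of the curve, and take any $R_0>\sqrt A+B$. We first find a point $a$ and a radius $R\in[R_0,M'R_0]$, with $M'$ depending only on the maps, such that
\begin{equation}\label{eq:center}
\|\xi_0-a\|\le R,\qquad\text{and for each $e$, either } D_ea=0\text{ or }\|D_ea\|\ge6R.
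\end{equation}

By equivalence of norms, there is $M_0$ such that $\operatorname{dist}(x,\bigcap_{e\in S}\ker D_e)\le M_0\sum_{e\in S}\|D_ex\|$ for all $x$ and all index sets $S$. Start with $a=\xi_0$ and $R=R_0$. If $0<\|D_ea\|<6R$ for some $e$, project $a$ orthogonally onto the common kernel of $D_e$ and of all maps that already vanish at $a$. This moves $a$ by at most $6M_0R$, so replace $R$ by $(1+6M_0)R$. Each step enlarges the set of maps vanishing at $a$. Hence \eqref{eq:center} is reached in at most as many steps as there are maps.

As long as $\|\xi-a\|\le3R$, we have $\|D_e(\xi-a)\|\le\|D_e\xi\|$ for every $e$. This is an equality if $D_ea=0$. Otherwise the left side is at most $3R$ and the right side is at least $3R$. Integrating $\frac{d}{dt}\|\xi-a\|^2=2\sum_eJ_e^TD_e(\xi-a)+2\psi^T(\xi-a)$ therefore gives
\[
\|\xi-a\|^2\le R^2+2A+6RB<9R^2.
\]
So $\|\xi-a\|$ never reaches $3R$, and $\osc_I\xi\le6M'R_0$. Let $R_0$ decrease to $\sqrt A+B$. \done

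\subsection{Proof of Theorem~\ref{th:track}}\label{app:track}
Put $\chi=\bar K_i(x_i-\delta_i)$. Since $\bar K_iB_i=-\bar B_i$, \eqref{eq:u} gives $\dot\chi=-F_i\chi$, so $\chi\to0$. The two blocks of $\tilde x=x_i-\delta_i^*$ thus satisfy $\tilde x_2=K_i\tilde x_1+o(1)$, and
\begin{equation}\label{eq:x1}
\dot{\tilde x}_1=(A_{i,11}+A_{i,12}K_i)\tilde x_1+[A_{i,11}\ A_{i,12}]\delta_i^*+o(1).
\end{equation}
Under the hypotheses this is a Hurwitz system with vanishing input. Hence $\tilde x\to0$. \done

\end{document}
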